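# A Quadratically Convergent Descent Method for the Bilevel O-D Matrix Adjustment Problem with Generic Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Florian and Chen (1992) proposed a coordinate descent method for the least squares adjustment of an O-D matrix to traffic counts, and stated that it converges to a local minimum. That statement fails on a network with two links. We give a modified, deterministic descent method for which it holds, with a quadratic rate, for almost all data. The network is arbitrary. The link costs are smooth and monotone, with a symmetric or a positive definite Jacobian. An iteration requires the exact solution of three convex quadratic programs of polynomial size and of at most two equilibrium assignments, together with some linear algebra. For almost every choice of the constant terms of the link costs and of the reference matrix, and from every starting matrix, the whole sequence converges quadratically to a strict local minimum. The convergence is finite if the costs are affine. No linear independence condition is imposed, and the equilibrium flows need not be differentiable at the solution.

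**Keywords:** O-D matrix adjustment, bilevel programming, network equilibrium, generic nondegeneracy, quadratic convergence.

## 1 Introduction

The matrix adjustment problem (MAP) asks for an origin-destination (O-D) matrix which is close to a reference matrix and whose user equilibrium flows are close to the counts made on some links. It is a nonconvex bilevel program. Its objective is in general nondifferentiable at the demands for which a path enters or leaves use, and a minimum may well lie at such a demand.

Spiess (1990) and Florian and Chen (1992) alternate an equilibrium assignment with a descent step in which the path proportions are frozen. Theorem 4 of Florian and Chen states that an infinite sequence generated by their method converges to a local minimum. However, alternating schemes of this kind are known to find mutually consistent solutions, which need not solve the bilevel problem (Yang (1995), Maher, Zhang and Van Vliet (2001)). In Section 4 their method, started at the only local minimum, converges to another point. The method must therefore be changed if the theorem is to be recovered and strengthened.

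Better descent directions for the MAP were developed by Codina and Barceló (2004) and Lundgren and Peterson (2008), among others. Walpen et al. (2018) apply inexact restoration, which gives convergence to points satisfying an approximate gradient projection condition. García-Ródenas and Verastegui-Rayo (2008) study the convergence to local minima of a column generation scheme. Its master problem is the MAP restricted to a set of paths, and is itself nonconvex when the costs are nonlinear.

In the literature on programs with complementarity constraints, the feasible set near a point with $k$ degenerate indices is treated as a union of $2^k$ branches. Piecewise sequential quadratic programming (Luo, Pang and Ralph (1996)) and the $\epsilon$-active set method of Fukushima and Tseng (2002) rely on a linear independence condition to avoid enumerating them. This condition is generic when all the constraint functions may be perturbed (Scholtes and Stöhr (2001)). In the origin-based formulation of the MAP it fails whenever two origins share a pair of alternative shortest segments, and this occurs on open sets of data.

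Some recent methods dispense with the condition by sampling. Hu et al. (2026) sample branches for problems with affine constraints, and Greenstein and Hallak (2026) sample directions for Lipschitz, directionally differentiable objectives. Both prove that accumulation points almost surely admit no first order descent direction. For nonlinear costs this does not imply local minimality. Nurkanović (2026) proves local quadratic convergence for a method whose subproblems retain the complementarity constraints.

The purpose of this paper is to obtain convergence to a local minimum, from any starting matrix and at a quadratic rate, with a fixed number of convex subproblems per iteration. We prove this for smooth costs satisfying the monotonicity assumption of Section 2, and for almost all cost constants and reference matrices. To our knowledge no such result was available for the MAP. The main observation is that one generic constant per link makes the problem nondegenerate in the space of link flows, at every demand simultaneously, although the origin-based constraints remain dependent. Two branches, given by the used links and by the shortest links, then decide stationarity.

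Several ingredients are borrowed. Stationarity tests based on few branches, and nondegeneracy conditions stated with lineality spaces, appear in Pang and Fukushima (1999), Gfrerer and Outrata (2016) and Benko and Gfrerer (2017). Theorem 2 below is a network version of these ideas. The use of Sard's theorem follows Spingarn and Rockafellar (1979). The algorithm uses branch subproblems and thresholds as in the works cited above, face identification (Burke and Moré (1988)), negative curvature (Moré and Sorensen (1979)) and a second order correction (Fletcher (1982)).

Section 2 derives the optimality conditions and the generic properties of the MAP. Section 3 presents the method and its convergence theorem. Section 4 gives three small examples, and Section 5 concludes.

## 2 Analysis of the MAP

Let $(N,A)$ be a network and $I$ its set of O-D pairs. We write $\xi=(g,v)\in\mathbf R^I\times\mathbf R^A$ for a demand together with a link flow, and $d=(d_g,d_v)$ for a direction in this space. The orthogonal projection on a subspace $L$ is denoted by $P_L$.

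We use origin-based flows, as in Bar-Gera (2002). Let $E$ be the set of pairs $(o,a)$, where $o$ is an origin and $a$ is a link whose tail can be reached from $o$. A vector $x\in\mathbf R^E$, of any sign, *carries* $\xi$ if each $x_o$ satisfies conservation of flow for the demands issued from $o$, and $v_a=\sum_o x_{oa}$ for all $a$. If also $x\ge0$, we call $x$ a *decomposition* of $\xi$. Let $\Omega(g)$ be the set of $v$ such that $(g,v)$ has a decomposition.

The following assumptions are made throughout.

1. Each O-D pair is joined by a path, and the demand is restricted to $0\le g\le g^{max}$, where $g^{max}>0$.
2. The link costs are $s(v)=c+\sigma(v)$, where $c\in(0,\infty)^A$, and $\sigma:\mathbf R^A\to\mathbf R^A$ is $C^\infty$ and is nonnegative for $v\geq0$.
3. For all $v\ge0$ and $y\in\mathbf R^A$, we have $y^\top\nabla\sigma(v)y\ge0$, with equality only if $\nabla\sigma(v)^\top y=0$.

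Assumption 3 holds for symmetric monotone costs, and for asymmetric costs with a positive definite Jacobian. In particular, the costs $c_a+\kappa_av_a^n$ with $\kappa_a\ge0$ and $n$ a positive integer are admitted.

For $t\in\mathbf R^A$, we call $(\xi,t)$ an *optimal pair* if $0\le g\le g^{max}$ and $v$ minimizes $\langle t,\cdot\rangle$ on $\Omega(g)$. The point $\xi$ is an *equilibrium* if $(\xi,s(v))$ is an optimal pair. Since the costs are positive, no origin sends flow around a cycle at an equilibrium. This is therefore the usual user equilibrium, which exists for every $g$ (Smith (1979)), and the set of equilibria is bounded. The MAP is

$$(P)\qquad \min\ F(\xi)=\frac12\sum_{i\in I}(g_i-\hat g_i)^2+\frac12\sum_{a\in\hat A}(v_a-\hat v_a)^2\quad\text{s.t. }\xi\text{ is an equilibrium}.\tag{1}$$

The network, $\sigma$, $g^{max}$, the counted links $\hat A$ and the counts $\hat v$ are arbitrary and fixed. The words "almost every" refer to Lebesgue measure on $c$ or on $(c,\hat g)$.

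We first describe the optimal pairs. A *reduced cost* of $t$ is a vector $r\in\mathbf R^E$ of the form
$$r_{oa}=t_a+\pi_{o,\mathrm{tail}(a)}-\pi_{o,\mathrm{head}(a)}.$$
For $t>0$, let $r(t)\geq 0$ be the reduced cost given by the shortest distances $\pi_o$ from $o$. It is continuous in $t$. Let $T(t)=\{e\in E\mid r_e(t)=0\}$. For $S\subset E$, define

$$\begin{aligned}
X_S&=\{\xi\mid 0\le g\le g^{max},\ \xi\text{ has a decomposition vanishing outside }S\},\\
K_S&=\{t\mid t\text{ has a nonnegative reduced cost vanishing on }S\},\\
W_S&=\{t\mid t\text{ has a reduced cost vanishing on }S\}.
\end{aligned}$$

These are a polyhedron, a polyhedral cone and a subspace. The first increases with $S$ and the other two decrease. We also write $X(t)$ for the set of $\xi$, and $K(\xi)$ for the set of $t$, such that $(\xi,t)$ is an optimal pair.

A *certificate* of an optimal pair $(\xi,t)$ consists of a decomposition $x$ of $\xi$ and a reduced cost $r\ge0$ of $t$ with $\langle x,r\rangle=0$. Its *pattern* is $(U,T,J)$, where $U=\operatorname{supp}x$, $T=\{e\mid r_e=0\}\supset U$, and $J$ is the set of bounds on $g$ which are active. With a pattern we associate three spaces:

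- the affine space $D$ of points which are carried by a vector vanishing outside $U$ and satisfy the bounds in $J$ with equality;
- the direction space $L$ of $D$;
- the subspace $W=W_T$.

There are finitely many patterns, and their spaces do not depend on $c$ or $\hat g$.

**Lemma 1**

*(a) The set of optimal pairs is $\bigcup_S X_S\times K_S$.*

*(b) If $\xi\in X_E$, then $K(\xi)=K_{\operatorname{supp}x}$ for every decomposition $x$ of $\xi$. If $t>0$, then $X(t)=X_{T(t)}$.*

*(c) Every optimal pair close enough to an optimal pair $(\xi^*,t^*)$ belongs to $X(t^*)\times K(\xi^*)$.*

*(d) For a certificate of $(\xi,t)$, we have $\xi+d\in X_U$ and $t+\tau\in K_T$ for all small $d\in L$ and $\tau\in W$.*

*(e) If $(0,y)$ is carried by a vector vanishing outside $S$, then $y\perp W_S$.*

**Proof.** Consider the linear program of minimizing $\sum t_ax_{oa}$ over the nonnegative origin-based flows for the demand $g$. Its dual feasible solutions are given by the nonnegative reduced costs. All decompositions of $\xi$ have the same cost. For $t>0$, the vector $r(t)$ is dual optimal for every $g\geq0$, since it is complementary to an all-or-nothing loading. Parts (a) and (b) now follow from complementary slackness.

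The sets in (a) are closed and finite in number. Hence an optimal pair near $(\xi^*,t^*)$ lies in a product $X_S\times K_S$ which also contains $(\xi^*,t^*)$. This gives (c).

Part (d) holds because $x>0$ on $U$, $r>0$ outside $T$, and the bounds outside $J$ are slack.

In (e), the vector $z$ carrying $(0,y)$ is a circulation for each origin. Thus $\langle t,y\rangle=\langle r,z\rangle$ for every reduced cost $r$ of $t$, and this is zero when $r$ vanishes on $S$. □

For a pattern, define the linear map
$$B(v):L\to W^\perp,\qquad B(v)d=P_{W^\perp}\nabla s(v)d_v.$$
We call $c$ *regular* if, for every pattern and every $\xi\in D$ with $s(v)\in W$, the map $B(v)$ is onto. Equivalently,

$$\mu\perp W\ \text{ and }\ (0,\nabla s(v)^\top\mu)\perp L\quad\Longrightarrow\quad\mu=0.\tag{2}$$

We use two standard facts (Guillemin and Pollack (1974)). By Sard's theorem, the critical values of a $C^\infty$ map form a null set. By the transversality theorem, if the derivative of a $C^\infty$ map $G(z,p)$ is onto at every zero, then for almost every $p$ its derivative with respect to $z$ is onto at every zero of $G(\cdot,p)$.

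**Proposition 1** *Almost every $c$ is regular. If $\sigma$ is affine, the exceptions lie in a finite union of hyperplanes.*

**Proof.** For each pattern, consider the map $(\xi,t)\mapsto t-\sigma(v)$ from $D\times W$ to $\mathbf R^A$. It takes the value $c$ exactly when $t=s(v)$, and its derivative is onto exactly when $B(v)$ is onto. So $c$ is regular unless it is a critical value of one of finitely many smooth maps. An affine map either has no critical value or has its image in a hyperplane. □

Let $c$ be regular, let $\xi$ be an equilibrium, and let $W$ come from any certificate of $(\xi,s(v))$. Assumption 3 and (2) give

$$y\perp W\ \text{ and }\ y^\top\nabla s(v)y\le0\quad\Longrightarrow\quad y=0.\tag{3}$$

This property takes the place of strong monotonicity.

**Theorem 1** *Let $c$ be regular. Then each demand $g$ has a unique equilibrium link flow $v(g)$, and $v(\cdot)$ is continuous. For each $R$ there is a constant $C$ such that*

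$$\|v(g)-v\|\le C\|t-s(v)\|\tag{4}$$

*for every optimal pair $((g,v),t)$ with $\|v\|\le R$.*

**Proof.** Let $v$ and $v+y$ be equilibrium flows for $g$. The function $\theta\mapsto\langle s(v+\theta y),y\rangle$ is nondecreasing on $[0,1]$, nonnegative at $0$ and nonpositive at $1$. It therefore vanishes. Hence $y^\top\nabla s(v)y=0$, and both $(g,v)$ and $(g,v+y)$ lie in $X(s(v))$. By Lemma 1(b) and (e), $y\perp W_{T(s(v))}$, so $y=0$ by (3). The graph of $v(\cdot)$ is bounded, and it is closed by Lemma 1(a). Thus $v(\cdot)$ is continuous.

Suppose that (4) fails. Then there are optimal pairs $((g^n,v^n),t^n)$ with $\|v^n\|\le R$ such that $y^n=v^n-v(g^n)$ satisfies
$$\|y^n\|>n\|t^n-s(v^n)\|.$$
Pass to a subsequence on which $(g^n,v^n)\to(g,v)$ and $y^n/\|y^n\|\to y$. Then $t^n\to s(v)$, so $v=v(g)$ and $y^n\to0$.

The flows $v^n$ and $v(g^n)$ are optimal in $\Omega(g^n)$ for $t^n$ and $s(v(g^n))$ respectively. Therefore $\langle t^n-s(v(g^n)),y^n\rangle\le0$, and
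$$\langle s(v^n)-s(v(g^n)),y^n\rangle\le\|y^n\|^2/n.$$
Dividing by $\|y^n\|^2$ gives $y^\top\nabla s(v)y\le0$ in the limit. By Lemma 1(c), both $(g^n,v^n)$ and $(g^n,v(g^n))$ lie in $X(s(v))$ for large $n$, so $y\perp W_{T(s(v))}$. Since $\|y\|=1$, this contradicts (3). □

For regular $c$, problem (P) is thus the minimization of the continuous function $\varphi(g)=F(g,v(g))$ on a box. An equilibrium $\xi^*$ is called *stationary* if $F(\xi)\ge F(\xi^*)-o(\|\xi-\xi^*\|)$ for equilibria $\xi\to\xi^*$. This is Bouligand stationarity, that is, the absence of any feasible direction of first order descent.

Introduce the linearized costs, the linearized branches and the Lagrangian:

$$\begin{gathered}
s_y(v)=s(y)+\nabla s(y)(v-y),\qquad \Gamma_S(y)=\{\xi\in X_S\mid s_y(v)\in K_S\},\\
\Lambda(\xi,\lambda)=F(\xi)-\langle\lambda,s(v)\rangle.
\end{gathered}\tag{5}$$

Derivatives of $\Lambda$ are taken with respect to $\xi$.

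**Theorem 2** *Let $c$ be regular, let $\xi^*$ be an equilibrium, and put $t^*=s(v^*)$ and $T=T(t^*)$. Let $\operatorname{supp}x^\circ\subset U\subset\operatorname{supp}x^*$, where $x^\circ$ and $x^*$ are decompositions of $\xi^*$, possibly equal. The following are equivalent.*

*(a) $\xi^*$ is stationary.*

*(b) $\xi^*$ minimizes $\langle\nabla F(\xi^*),\cdot\rangle$ on $\Gamma_U(v^*)$ and on $\Gamma_T(v^*)$.*

*(c) There is a multiplier $\lambda\in\mathbf R^A$ such that, with $w=\nabla\Lambda(\xi^*,\lambda)$, the point $\xi^*$ minimizes $\langle w,\cdot\rangle$ on $X(t^*)$ and $t^*$ minimizes $\langle\lambda,\cdot\rangle$ on $K(\xi^*)$.*

**Proof.** By Lemma 1(b), $X_T=X(t^*)$ and $K_U=K(\xi^*)$. Also $U\subset T$, and $\xi^*$ belongs to both sets in (b).

Assume (a), and let $\xi$ belong to one of these sets. For $0<\alpha\le1$, the point $\xi_\alpha=\xi^*+\alpha(\xi-\xi^*)$ forms an optimal pair with $s_{v^*}(v_\alpha)=s(v_\alpha)+O(\alpha^2)$. By (4) there is an equilibrium within $O(\alpha^2)$ of $\xi_\alpha$. Letting $\alpha\to0$ gives $\langle\nabla F(\xi^*),\xi-\xi^*\rangle\ge0$, which is (b).

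Assume (b). For $S=U$ and $S=T$, dualize the equation $t=s_{v^*}(v)$ in the linear program on $X_S\times K_S$. This gives $\lambda_S$ such that $\xi^*$ minimizes $\langle\nabla\Lambda(\xi^*,\lambda_S),\cdot\rangle$ on $X_S$ and $t^*$ minimizes $\langle\lambda_S,\cdot\rangle$ on $K_S$. Let $L$ and $W$ come from the certificate $(x^\circ,r(t^*))$. Since $\operatorname{supp}x^\circ\subset S\subset T$, Lemma 1(d) shows that $\lambda_S\perp W$ and $\nabla\Lambda(\xi^*,\lambda_S)\perp L$. By (2), $\lambda_U=\lambda_T$, and this vector satisfies (c).

Assume (c), and put $H=\nabla^2\Lambda(\xi^*,\lambda)$ and $\delta=\xi-\xi^*$. Taylor's formula for $\Lambda$ gives

$$F(\xi)-F(\xi^*)=\langle w,\delta\rangle+\langle\lambda,s(v)-t^*\rangle+\tfrac12\delta^\top H\delta+O(\|\delta\|^3).\tag{6}$$

For equilibria near $\xi^*$, the first two terms are nonnegative by Lemma 1(c). This proves (a). □

For affine costs this already gives a finite method, whatever the reference matrix. In that case $\Gamma_S=\Gamma_S(y)$ does not depend on $y$ and consists of equilibria.

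**Corollary 1** *Let $\sigma$ be affine and $c$ regular. At the current equilibrium $\xi$, with a decomposition $x$, minimize $F$ on $\Gamma_{\operatorname{supp}x}$ and on $\Gamma_{T(s(v))}$. Move to the better minimizer if it decreases $F$, and stop otherwise. For every $\hat g$, this procedure stops after finitely many moves at a strict local minimum of (P).*

**Proof.** The minima are attained, since $F$ is a convex quadratic bounded below. Each move decreases $F$ to its minimum on one of finitely many polyhedra, so the procedure stops. The last point $\xi^*$ satisfies Theorem 2(b). In (6) the remainder vanishes and $H=\nabla^2F$. Hence $F(\xi)\ge F(\xi^*)+\frac12\|g-g^*\|^2$ for nearby equilibria. □

For nonlinear costs we need second order information. At a stationary point with multiplier $\lambda$, let $X^\lambda$ and $K^\lambda$ be the two sets of minimizers in Theorem 2(c). They are faces of $X(t^*)$ and $K(\xi^*)$, and $\lambda\perp K^\lambda$ because $K(\xi^*)$ is a cone.

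**Theorem 3** *For almost every $(c,\hat g)$, the vector $c$ is regular, the stationary points are at most countable, and each stationary point $\xi^*$, with its multiplier $\lambda$, has the following properties.*

*(a) All certificates of $(\xi^*,t^*)$ give the same spaces, namely $D=\operatorname{aff}X^\lambda$ and $W=\operatorname{span}K^\lambda$.*

*(b) The quadratic form $H=\nabla^2\Lambda(\xi^*,\lambda)$ is nondegenerate on $\Theta=\ker B(v^*)$.*

*(c) If $H$ is positive definite on $\Theta$, there is $\kappa>0$ such that, for all equilibria $\xi$ near $\xi^*$,*

$$F(\xi)\ge F(\xi^*)+\kappa\|\xi-\xi^*\|^2.\tag{7}$$

We call such data *generic*. A form on the space $\{0\}$ is regarded as positive definite.

**Proof.** Fix a pattern, with spaces $D,L,W$. Let $L'\supset L$ be either $L$ or the direction space of a face of some $X_S$. Let $W'\supset W$ be either $W$ or the span of a face of some $K_S$. There are finitely many such choices. Let $D'$ be the relatively open set of $\xi\in D$ at which

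$$(0,y)\in L'\ \text{ and }\ \nabla\sigma(v)y\in W'\quad\Longrightarrow\quad y=0.\tag{8}$$

For $(\xi,\lambda)\in D'\times W'^\perp$, define

$$G(\xi,\lambda;c,\hat g)=\big(P_{W^\perp}(c+\sigma(v)),\ P_{L'}\nabla\Lambda(\xi,\lambda)\big)\in W^\perp\times L'.\tag{9}$$

We claim that the derivative of $G$ with respect to $(c,\hat g,\lambda)$ is onto. Varying $c$ changes only the first component, and changes it arbitrarily. Suppose that $d\in L'$ is orthogonal to all variations of the second component. Varying $\hat g$ gives $d_g=0$, and varying $\lambda$ gives $\nabla\sigma(v)d_v\in W'$. Then $d=0$ by (8), which proves the claim.

By the transversality theorem and Proposition 1, for almost every $(c,\hat g)$ the vector $c$ is regular and each map (9) has a surjective derivative in $(\xi,\lambda)$ at all its zeros. Fix such data. The existence of a zero then requires
$$\dim L+|A|-\dim W'\ \ge\ |A|-\dim W+\dim L'.$$
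Hence a zero can exist only if $L'=L$ and $W'=W$, and its Jacobian is then nonsingular.

Now let $\xi^*$ be stationary. By Lemma 1(d), every certificate satisfies $w\perp L$ and $\lambda\perp W$, and so $D\subset\operatorname{aff}X^\lambda$ and $W\subset\operatorname{span}K^\lambda$. We apply the dimension count twice.

First take a certificate $(x,r(t^*))$, where $x$ is any decomposition. Let $L'$ be the direction space of $X^\lambda$, and let $W'=W$. If $(0,y)\in L'$, then $y\perp W$ by Lemma 1(e), since $X^\lambda\subset X_{T(t^*)}$. If also $\nabla\sigma(v^*)y\in W$, then $y=0$ by (3). Thus (8) holds at $\xi^*$, and $(\xi^*,\lambda)$ is a zero of (9). It follows that $D=\operatorname{aff}X^\lambda$. As $D$ does not depend on the reduced cost, this holds for all certificates.

Next take any certificate, and let $L'=L$ and $W'=\operatorname{span}K^\lambda$. Since $K^\lambda\subset K_U$, we have $W\subset W'\subset W_U$. If $(0,y)\in L$, then $y\perp W_U$, so (8) again follows from (3). Again $(\xi^*,\lambda)$ is a zero of (9), and therefore $W=\operatorname{span}K^\lambda$. This proves (a).

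We have also shown that $(\xi^*,\lambda)$ is a nonsingular, hence isolated, zero of one of finitely many maps. So the stationary points are at most countable. The Jacobian in question is
$$(d,\mu)\mapsto\big(B(v^*)d,\ P_LHd-B(v^*)^\top\mu\big),\qquad(d,\mu)\in L\times W^\perp.$$
If $d\in\Theta$ and $Hd\perp\Theta$, then $P_LHd=B(v^*)^\top\mu$ for some $\mu$, so $d=0$. This proves (b).

If (7) fails for every $\kappa$, there are equilibria $\xi^*+\delta^n$ with $0\ne\delta^n\to0$, $\delta^n/\|\delta^n\|\to d$ and $F(\xi^*+\delta^n)-F(\xi^*)\le\|\delta^n\|^2/n$. The first two terms of (6) are nonnegative. Hence both are $O(\|\delta^n\|^2)$, and $d^\top Hd\le0$. In particular $\langle w,d\rangle=0$ and $\langle\lambda,\nabla s(v^*)d_v\rangle=0$.

The cone of feasible directions of a polyhedron is closed. By Lemma 1(c), it follows that $\xi^*+\alpha d\in X^\lambda$ and $t^*+\alpha\nabla s(v^*)d_v\in K^\lambda$ for small $\alpha>0$. By (a), $d\in\Theta$. Thus $H$ is not positive definite on $\Theta$, which proves (c). □

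Theorem 3 does not exclude unused shortest paths at a solution. Example 2 shows that they occur on open sets of data.

## 3 The Method

Like the method of Florian and Chen, the algorithm alternates a change of the demand with an assignment. The change of demand is computed by freezing a set $S$ of origin-link pairs, in place of the path proportions. At an equilibrium $\xi^l$, the subproblem is

$$(Q_S^l)\qquad\min\ F(\xi)+M_l\|\xi-\xi^l\|^2\quad\text{s.t. }\ \xi\in X_S,\quad t\in K_S,\quad t-s_{v^l}(v)=0.\tag{10}$$

Written in the variables $(g,v,x,t,\pi)$, this is a convex quadratic program whose size is polynomial in that of the network. If it is feasible, it has a unique optimal $(\xi,t)$. Otherwise its value is $+\infty$.

The two sets of Theorem 2 must be found at the limit point, which is not known in advance. For this purpose we use the thresholds
$$\epsilon_l=2^{-k},\qquad\text{where }2^k\text{ is the largest power of two dividing }l.$$
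Each value $2^{-k}$ recurs with period $2^{k+1}$.

**The Algorithm**

**Step 1.** Choose $0\le g^1\le g^{max}$ and $M_1>0$. Assign $g^1$ and set $l:=1$.

**Step 2.** Let $\xi^l=(g^l,v(g^l))$, let $x^l$ be any decomposition of $\xi^l$, and let $r^l=r(s(v^l))$. Solve $(Q^l_S)$ for the three sets
$$\{e\mid x^l_e>0\},\qquad\{e\mid x^l_e>\epsilon_l\},\qquad\{e\mid r^l_e<\epsilon_l\}.$$
Let $m_l$ be the least of the three values. For a problem attaining it, let $(\tilde\xi^l,\tilde t^l)$ be the solution and $\lambda^l$ a multiplier of the last constraint in (10). The variables $x$ and $\pi$ of this solution give a certificate. Denote its spaces by $D_l,L_l,W_l$.

**Step 3.** Assign $\tilde g^l$. If

$$\varphi(\tilde g^l)\le F(\tilde\xi^l)+\tfrac12M_l\|\tilde\xi^l-\xi^l\|^2,\tag{11}$$

set $M_{l+1}=M_l$ and go to Step 4. Otherwise set $g^{l+1}=g^l$ and $M_{l+1}=2M_l$, increase $l$ by one, and go to Step 2.

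**Step 4.** Put $D_l(y)=\{\xi\in D_l\mid s_y(v)\in W_l\}$. The affine space $D_l(v^l)$ contains $\tilde\xi^l$. Let $\Theta_l$ be its direction space, and let $H_l=\nabla^2\Lambda(\xi^l,\lambda^l)$.

- If $H_l$ is positive definite on $\Theta_l$, let $\xi'$ minimize $\langle\nabla F(\xi^l),\xi-\xi^l\rangle+\frac12(\xi-\xi^l)^\top H_l(\xi-\xi^l)$ on $D_l(v^l)$.
- Otherwise let $\xi'=\tilde\xi^l+\epsilon_ld^l$, where $d^l$ minimizes $d^\top H_ld$ among the unit vectors of $\Theta_l$.

If $D_l(v')$ is not empty, let $\xi''$ be its point nearest to $\xi'$.

**Step 5.** If $\xi''$ exists and $0\le g''\le g^{max}$, assign $g''$. If moreover

$$\varphi(g'')\le\varphi(g^l)-\|g''-g^l\|^3\tag{12}$$

and $\varphi(g'')\le\varphi(\tilde g^l)$, set $g^{l+1}=g''$. In all other cases set $g^{l+1}=\tilde g^l$. Increase $l$ by one and go to Step 2.

Step 4 involves only linear equations and a symmetric eigenvalue problem. The first subproblem of Step 2 admits $\xi^l$, so $m_l\le\varphi(g^l)$. The properties of the iterates are collected in four lemmas.

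**Lemma 2** *Let $c$ be regular. Then $\varphi(g^l)$ is nonincreasing and has a limit $\varphi^*$. For large $l$, the test (11) is passed, $M_l$ equals a constant $M$, and $m_l\ge\varphi^*$. Moreover $\tilde\xi^l-\xi^l\to0$ and $\xi^{l+1}-\xi^l\to0$.*

**Proof.** Whenever (11) holds,

$$\varphi(g^{l+1})\le\varphi(\tilde g^l)\le m_l-\tfrac12M_l\|\tilde\xi^l-\xi^l\|^2\le\varphi(g^l)-\tfrac12M_l\|\tilde\xi^l-\xi^l\|^2.\tag{13}$$

So the nonnegative sequence $\varphi(g^l)$ is nonincreasing. Since $M_1\|\tilde\xi^l-\xi^l\|^2\le m_l\le\varphi(g^1)$, the points $\tilde\xi^l$ are bounded.

The pair $(\tilde\xi^l,\tilde t^l)$ is optimal, and $\tilde t^l-s(\tilde v^l)=O(\|\tilde\xi^l-\xi^l\|^2)$. By (4),
$$\varphi(\tilde g^l)\le F(\tilde\xi^l)+C'\|\tilde\xi^l-\xi^l\|^2,$$
with $C'$ independent of $l$. Thus (11) holds once $M_l\ge2C'$, and it fails only finitely often.

Now (13) gives $m_l\ge\varphi^*$ and $\tilde\xi^l-\xi^l\to0$. Together with (12), it gives $g^{l+1}-g^l\to0$. The last assertion follows from the uniform continuity of $v(\cdot)$. □

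**Lemma 3** *If $c$ is regular, every accumulation point of $\{\xi^l\}$ is stationary.*

**Proof.** Let $\xi^*$ be an accumulation point. It is an equilibrium, and $F(\xi^*)=\varphi^*$. Put $t^*=s(v^*)$ and $T=T(t^*)$.

There is $\beta>0$ such that, for every decomposition $x$ of $\xi^*$, the set $\{e\mid x_e>\beta\}$ contains the support of some decomposition of $\xi^*$. Indeed, otherwise there are decompositions $x^n$ for which $\{e\mid x^n_e>1/n\}$ contains no such support. The decompositions form a compact set, so a subsequence converges to one of them. Its support is eventually contained in these sets, a contradiction.

Fix $\epsilon=2^{-k}$ smaller than $\beta$ and than every positive component of $r(t^*)$. Since $\xi^{l+1}-\xi^l\to0$ and the value $\epsilon$ recurs periodically, there is a subsequence with $\xi^l\to\xi^*$ and $\epsilon_l=\epsilon$. Refine it so that $x^l\to x^*$ and the set $U=\{e\mid x^l_e>\epsilon\}$ is constant. Then $x^*$ is a decomposition of $\xi^*$, and for some decomposition $x^\circ$,
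$$\operatorname{supp}x^\circ\subset\{e\mid x^*_e>\beta\}\subset U\subset\operatorname{supp}x^*.$$
Also $\{e\mid r^l_e<\epsilon\}=T$ for large $l$ in the subsequence. So Step 2 examines both $U$ and $T$ at these iterations.

Suppose that $\xi^*$ is not stationary. By Theorem 2, there are $S\in\{U,T\}$ and $\xi\in\Gamma_S(v^*)$ with $\langle\nabla F(\xi^*),\xi-\xi^*\rangle<0$. Fix $0<\alpha<1$ so small that $\xi_\alpha=\xi^*+\alpha(\xi-\xi^*)$ satisfies
$$F(\xi_\alpha)+M\|\xi_\alpha-\xi^*\|^2<\varphi^*,$$
and put $t_\alpha=s_{v^*}(v_\alpha)$. Let $L$ and $W$ come from $(x^\circ,r(t^*))$. By Lemma 1(d) and convexity, $(\xi_\alpha+d,t_\alpha+\tau)\in X_S\times K_S$ for all small $(d,\tau)\in L\times W$. This point is feasible for $(Q^l_S)$ if
$$\tau-\nabla s(v^l)d_v=s_{v^l}(v_\alpha)-t_\alpha.$$
Along the subsequence the right side tends to zero. The linear maps on the left converge to a map which is onto $\mathbf R^A$, since $c$ is regular. Hence there are solutions $(d,\tau)$ tending to zero. It follows that $m_l<\varphi^*$ for large $l$ in the subsequence, contrary to Lemma 2. □

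In the next two lemmas the data are generic, and $\xi^*$ is a stationary point with multiplier $\lambda^*$. The objects $w,H,D,L,W,B,\Theta$ are those of Theorems 2 and 3. Since $B(v)$ is onto for $v$ near $v^*$, it has locally bounded right inverses and its kernel varies continuously.

We shall twice use the following linear system in $(\xi,\mu)\in D\times W^\perp$:

$$P_{W^\perp}s_{v^l}(v)=0,\qquad P_L\big[\nabla\Lambda(\xi^l,\mu)+Q_l(\xi-\xi^l)\big]=0.\tag{14}$$

Suppose that $\xi^l\to\xi^*$ and that the symmetric matrices $Q_l$ converge to a matrix which is positive definite on $\Theta$. The linear part of (14) then converges to a nonsingular map. Consequently, for large $l$, the distance from its solution to $(\xi^*,\lambda^*)$ is at most a constant times the residual of (14) at $(\xi^*,\lambda^*)$.

**Lemma 4** *If $\xi^l\to\xi^*$, then $D_l=D$ and $W_l=W$ for all large $l$, and $\lambda^l-\lambda^*=O(\|\xi^l-\xi^*\|)$.*

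**Proof.** By Lemma 2, $(\tilde\xi^l,\tilde t^l)\to(\xi^*,t^*)$. Let $(U,T,J)$ be a pattern which occurs infinitely often in Step 2, with spaces $\tilde D,\tilde L,\tilde W$, and consider the iterations at which it occurs.

By closedness, $\xi^*\in X_U\cap\tilde D$ and $t^*\in K_T$. So $(\xi^*,t^*)$ has a certificate whose support is contained in $U$, whose zero set contains $T$, and whose active bounds include $J$. By Theorem 3(a), $D\subset\tilde D$ and $W\subset\tilde W$.

Put $Q=\nabla^2F+2M\,\mathrm{Id}$. The optimality conditions of (10) and Lemma 1(d) give
$$\lambda^l\perp\tilde W,\qquad w^l:=\nabla\Lambda(\xi^l,\lambda^l)+Q(\tilde\xi^l-\xi^l)\perp\tilde L.$$
In particular $\lambda^l\in W^\perp$ and $P_Lw^l=0$. Since also $\lambda^*\in W^\perp$ and $P_Lw=0$, we obtain $B(v^l)^\top(\lambda^l-\lambda^*)\to0$. Hence $\lambda^l\to\lambda^*$ and $w^l\to w$. It follows that $\lambda^*\perp\tilde W$ and $w\perp\tilde L$.

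The set $X_U\cap\tilde D$ lies in $X(t^*)$, because $t^*\in K_U$. It contains $\xi^*$, and $\langle w,\cdot\rangle$ is constant on it. So it lies in $X^{\lambda^*}$. Its affine hull is $\tilde D$ by Lemma 1(d), and therefore $\tilde D\subset D$. Likewise $K_T\subset K(\xi^*)$ and $\lambda^*\perp K_T$, so $K_T\subset K^{\lambda^*}$ and $\tilde W=\operatorname{span}K_T\subset W$. There are finitely many patterns, so the first assertion follows.

For large $l$, the pair $(\tilde\xi^l,\lambda^l)$ therefore solves (14) with $Q_l=Q$, which is positive definite. The residual at $(\xi^*,\lambda^*)$ is $O(\|\xi^l-\xi^*\|)$. This gives the second assertion. □

**Lemma 5** *Let $\xi'\in D$ be close enough to $\xi^*$, and put $\rho=\|P_{W^\perp}s(v')\|$. Then the set $\{\xi\in D\mid s_{v'}(v)\in W\}$ is not empty, and its point $\xi''$ nearest to $\xi'$ satisfies $0\le g''\le g^{max}$. With $\delta=\xi''-\xi^*$ and a constant $C$ independent of $\xi'$,*

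$$\|\xi''-\xi'\|\le C\rho,\qquad\varphi(g'')\le F(\xi^*)+\tfrac12\delta^\top H\delta+C(\|\delta\|^3+\rho^2).\tag{15}$$

**Proof.** The vector $\xi''-\xi'$ is the least norm solution of $B(v')d=-P_{W^\perp}s(v')$. It exists and is $O(\rho)$. Taylor's formula then gives $P_{W^\perp}s(v'')=O(\rho^2)$.

Put $t''=P_Ws(v'')$. The pair $(\xi'',t'')$ lies in $D\times W$ and is close to $(\xi^*,t^*)$. By Lemma 1(d) it is an optimal pair, and in particular $g''$ satisfies the bounds. By (4), $\varphi(g'')=F(\xi'')+O(\rho^2)$.

Finally apply (6) at $\xi''$. The first term vanishes since $w\perp L$, and the second is $O(\rho^2)$ since $\lambda^*\perp W$. □

We can now prove the main result.

**Theorem 4** *Let Assumptions 1–3 hold, and let $\{\xi^l\}$ be generated by the algorithm from any $0\le g^1\le g^{max}$ and $M_1>0$.*

1. *For every regular $c$, and hence for almost every $c$, and for every $\hat g$, the objective values are nonincreasing and every accumulation point is stationary.*
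2. *For every generic $(c,\hat g)$, and hence for almost every $(c,\hat g)$, the whole sequence converges to a strict local minimum $\xi^*$ of (P). There is a constant $C$ such that*
$$\|\xi^{l+1}-\xi^*\|\le C\|\xi^l-\xi^*\|^2\qquad\text{for all large }l.$$
*If in addition $\sigma$ is affine, then $\xi^l=\xi^*$ for all large $l$.*

**Proof.** Part 1 is contained in Proposition 1 and Lemmas 2 and 3. We prove part 2 in three stages.

*Convergence.* The accumulation points of a bounded sequence whose successive differences tend to zero form a connected set (Ostrowski (1966)). By Lemma 3 and Theorem 3 this set is at most countable, so it is a single point $\xi^*$. Lemmas 4 and 5 apply at this point. In particular $H_l\to H$, and $\Theta_l=\ker B(v^l)\to\Theta$.

*The limit is a strict local minimum.* Suppose that $H$ is not positive definite on $\Theta$. By Theorem 3(b), its least eigenvalue on $\Theta$ is some $-\gamma<0$. The second case of Step 4 then occurs for all large $l$.

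Fix a small $\epsilon=2^{-k}$, and take a subsequence with $\epsilon_l=\epsilon$ and $d^l\to d$. Then $d$ is a unit vector of $\Theta$, $d^\top Hd=-\gamma$, and $\xi'\to\xi^*+\epsilon d$. Since $s(v^*)$ and $\nabla s(v^*)d_v$ belong to $W$, for large $l$ in the subsequence Lemma 5 gives
$$\rho=O(\epsilon^2),\qquad\delta=\epsilon d+O(\epsilon^2),\qquad\|g''-g^l\|=O(\epsilon),$$
with constants independent of $\epsilon$. By (15),
$$\varphi(g'')+\|g''-g^l\|^3\le\varphi^*-\tfrac12\gamma\epsilon^2+O(\epsilon^3)<\varphi^*$$
if $\epsilon$ was chosen small enough. So (12) holds, and Step 5 gives $\varphi(g^{l+1})\le\varphi(g'')<\varphi^*$. This is impossible. Hence $H$ is positive definite on $\Theta$, and (7) shows that $\xi^*$ is a strict local minimum.

*The rate.* Put $\eta=\|\xi^l-\xi^*\|$. For large $l$ the first case of Step 4 occurs, and $\xi'$, together with a multiplier, solves (14) with $Q_l=H_l$.

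At $(\xi^*,\lambda^*)$ the first residual of (14) is $O(\eta^2)$, because $s(v^*)\in W$. By Lemma 4, $H_l=H+O(\eta)$, so
$$\nabla\Lambda(\xi^l,\lambda^*)+H_l(\xi^*-\xi^l)=w+O(\eta^2).$$
Since $w\perp L$, the second residual is $O(\eta^2)$ as well. Thus $\xi'-\xi^*=O(\eta^2)$. In Lemma 5 we then have $\rho=O(\eta^2)$ and $\delta=O(\eta^2)$, so
$$\varphi(g'')\le\varphi^*+O(\eta^4).$$
By (7), $\varphi(g^l)\ge\varphi^*+\kappa\eta^2$, while $\|g''-g^l\|^3=O(\eta^3)$. Hence (12) holds for large $l$. Applying (7) once more,
$$\kappa\|\xi^{l+1}-\xi^*\|^2\le\varphi(g^{l+1})-\varphi^*\le\varphi(g'')-\varphi^*\le O(\eta^4).$$
This is the quadratic rate.

If $\sigma$ is affine, both residuals vanish. Then $\xi''=\xi'=\xi^*$, and the same inequalities give $\xi^{l+1}=\xi^*$. □

## 4 Numerical Examples

The following examples can be checked by hand. In all of them the upper bounds on the demands equal $10$.

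**Example 1: frozen proportions do not give a local minimum.** One O-D pair is joined by two parallel links with costs $1+v_1$ and $3+v_2$. Let $\hat g=3$, and let only the second link be counted, with $\hat v_2=5$. Then $v_2(g)=\max(0,(g-2)/2)$, and
$$\varphi'(g)=g-3\quad(g<2),\qquad\varphi'(g)=\tfrac54g-6\quad(g>2).$$
The only local minimum is $g=24/5$.

For $g\ge2$ the proportion on the second link is $p=\frac12-\frac1g$. The derivative used by Florian and Chen is
$$g-3+p(pg-5)=\frac{(5g-6)(g-4)}{4g}.$$
With the largest step allowed by their Lemma 2, their iteration is
$$g\mapsto\Phi(g)=\frac{3+5p}{1+p^2}=g-\frac{(5g-6)(g-4)}{4g(1+p^2)}.$$
The map $\Phi$ is strictly increasing for $g\ge2$, because $5-6p-5p^2>0$ for $0\le p\le\frac12$. Hence $4<\Phi(g)<g$ for $g>4$.

Started at the minimum $24/5$, their method thus generates an infinite sequence decreasing to $4$, where $\varphi'(4)=-1$. This contradicts their Theorem 4. Since $\Phi'(4)=3/17$, an attracting fixed point which is not a local minimum persists for all nearby data.

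In contrast, at $g=4$ the first set $S$ of Step 2 consists of both links, and $\Gamma_S$ is the set of all equilibria with $g\ge2$. The procedure of Corollary 1 reaches $24/5$ in one move.

**Example 2: degeneracy persists for generic data.** Two origins are each joined to a common node by a link of constant cost. From that node, the two links of Example 1 lead to the destination. Let $\hat g=(\frac14,\frac14)$, and let only the first parallel link be counted, with $\hat v_1=3$.

For a total demand $q$, we have $v_1=\min(q,(q+2)/2)$, and the least value of $\varphi$ is $\frac14(q-\frac12)^2+\frac12(v_1-3)^2$. This function is convex on each side of $q=2$, where its one-sided derivatives are $-\frac14$ and $\frac14$. So the minimum is at $g=(1,1)$. There the second link is shortest but unused, and $\varphi$ is not differentiable. The minimum remains on this kink for all nearby data.

The four reduced costs of the two origins $o,o'$ on the parallel links all vanish at the solution, and they satisfy the identity
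$$r_{o1}-r_{o2}=r_{o'1}-r_{o'2}.$$
The usual linear independence condition therefore fails at the solution on an open set of data. Theorem 4 applies to almost every point of that set.

**Example 3: some restriction on $c$ is needed for this method.** One O-D pair $(o,z)$ is served by a Braess network followed by two parallel links.

| link | $(o,1)$ | $(2,3)$ | $(1,3)$ | $(o,2)$ | $(1,2)$ | $(3,z)$ | $(3,z)'$ |
|---|---|---|---|---|---|---|---|
| cost | $1+v$ | $1+v$ | $4$ | $4$ | $1$ | $1+v$ | $5$ |
| flow at $g=4$ | 2 | 2 | 2 | 2 | 0 | 4 | 0 |

At $g=4$, the set $U$ consists of the five used links and $T$ of all seven links. On $\Gamma_U$, the reduced costs of $(1,2)$ and $(3,z)'$ are $g/2-2$ and $4-g$. On $\Gamma_T$, the flows on these links are $4-g$ and $g-4$. Both branches therefore reduce to the single point $g=4$, and condition (b) of Theorem 2 holds for every objective.

With no counts and $\hat g=5$, this point is not stationary, yet the algorithm started there does not move. The cause is that one path leaves use at exactly the demand at which another enters, so that $c$ is not regular.

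## 5 Conclusion

Convergence to a local minimum of the MAP fails when the path proportions are frozen. Under Assumptions 1–3 and for almost all cost constants and reference matrices, it holds when one freezes the used links and the shortest links in turn and adds a second order step. The convergence is then quadratic, and each iteration needs three convex quadratic programs and at most two assignments. For affine costs, two quadratic programs per move suffice for every reference matrix, provided the cost constants avoid finitely many hyperplanes.

The method uses origin-based flows and smooth costs, whereas that of Florian and Chen operates on link flows and was stated for continuous costs. Our analysis assumes exact solutions of the subproblems, and it gives no bound on the number of iterations before the quadratic phase begins. The method has not been tested on large networks.
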